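# Multiterminal Cuts with Few Terminals and Small Weights: Quasi-Polynomial Time When a 3-Apex Minor Is Excluded

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multiterminal cut is a set of edges whose deletion leaves $k$ given vertices in different components. For fixed $k\ge 3$, a lightest such cut can be found in polynomial time in planar graphs, but in general graphs the task is NP-hard even with unit weights. We ask where this hardness begins among minor-closed classes. Call a graph *$t$-apex* if deleting at most $t$ vertices makes it planar. If a minor-closed class omits some 3-apex graph, we solve the problem exactly on that class, for every fixed $k$, in time $n^{\tilde O(\log n)\log W}$, where the weights are positive integers with sum $W$. On every other minor-closed class the problem is NP-hard with unit weights. Hence, unless NP has quasi-polynomial algorithms, the unit-weight problem is NP-hard on $K_t$-minor-free graphs exactly when $t\ge 8$. The size of the weights matters: when they are written in binary, the problem is NP-hard already on 2-apex graphs.

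## 1. Introduction

An instance of *Multiterminal Cut* consists of an $n$-vertex graph $G$, a positive integer weight $w(e)$ on each edge, and *terminals* $s_1,\dots,s_k$. The goal is to delete edges of least total weight so that no two terminals remain connected. We write $W$ for the sum of the weights and assume $W\ge2$. When $k$ is fixed, we speak of *$k$-Terminal Cut*.

Dahlhaus, Johnson, Papadimitriou, Seymour and Yannakakis [6] proved that $k$-Terminal Cut is polynomial in planar graphs. They also proved that, for $k\ge3$, it is NP-hard in general graphs even with unit weights. In their last section they sketch a second hardness proof, which starts from a planar graph with three classes of precolored vertices and merges each class into a terminal. The resulting graphs are 3-apex. Our main result is that, for small weights, these graphs are the only source of NP-hardness in a minor-closed class, unless NP has quasi-polynomial algorithms.

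**Theorem 1.** Fix a 3-apex graph $H$ and an integer $k$. On graphs with no $H$ minor, $k$-Terminal Cut can be solved exactly by a deterministic algorithm in time $n^{O(\rho\log W)}$, where $\rho=\log n\,(\log\log n)^{O(1)}$.

For unit or polynomially bounded weights the running time is $2^{\tilde O(\log^3 n)}$. We do not know whether it can be made polynomial. The next theorem explains both the hypothesis on $H$ and the dependence on $W$. Part (a) is the observation of [6] just mentioned. We include a proof because the details were omitted there.

**Theorem 2.** For every fixed $k\ge3$, $k$-Terminal Cut is NP-hard

(a) on 3-apex graphs with unit weights, and

(b) on 2-apex graphs with weights written in binary.

A minor-closed class either contains all 3-apex graphs or excludes one as a minor. We therefore obtain a classification.

**Theorem 3.** Assume that some problem in NP has no algorithm running in time $2^{(\log n)^{O(1)}}$, and fix $k\ge3$. Then unit-weight $k$-Terminal Cut is NP-hard on a minor-closed class if and only if the class contains all 3-apex graphs. In particular, it is NP-hard on $K_t$-minor-free graphs if and only if $t\ge8$.

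Under the same assumption, 3-Terminal Cut on $K_7$-minor-free graphs is NP-hard but not strongly NP-hard, although it has no balance or budget constraint. Informally, the region of the third terminal can be made to cross a wire of a reduction, but it loses a constant factor in strength at each crossing. Small weights allow only a few crossings in succession.

Earlier exact algorithms reach less far. Klein and Marx [13] improved the planar exponent to $O(\sqrt k)$. Colin de Verdière [5] treated all fixed surfaces, and Pandey and van Leeuwen [14] allowed arbitrarily many terminals on a fixed number of faces. Focke, Hörsch, Li and Marx [9] and Hörsch and Marx [11] studied planar graphs with a few additional edges. The latter paper sets additional *vertices* aside because of Theorem 2(a). On the classes of Theorem 1, the best published bounds known to us are the $2^{O(\sqrt n)}$ given by treewidth and the bounds of [2], which are subexponential in the size of the cut. For classifications in which $k$ is part of the input, see [12].

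Our proof uses several known ideas:

- The isolation step of Section 2.2 and the wires of Section 5 are adapted from Lemma 4.2 and the nine-vertex gadget of [6].
- Exploiting the small treewidth of the dual of an optimal cut goes back to [5, 9, 13].
- We handle the surface by homology constraints as in [4], and charge enclosed weight to boundary edges as in [15].
- Keeping winding numbers nonnegative, so that penalties are not undercounted, appears in [3].

The main new ingredient is Lemma 3.1, which holds in arbitrary graphs. It implies that the region of a terminal in an optimal cut has a spanning tree whose root paths all have short descriptions. We use such a tree to certify that winding numbers are nonnegative.

Section 2 reduces Theorem 1 to a problem on one surface with two apices. Section 3 constructs the paths with short descriptions, and Section 4 gives the algorithm. Theorem 2 is proved in Section 5. Section 6 lists consequences and open problems.

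## 2. Reduction to a Single Surface

We solve a slightly more general problem. There are $q\ge3$ colors, and at most $k$ vertices are precolored. A *coloring* must respect the precoloring. An edge is *cut* if its ends receive different colors, and the *cost* of a coloring is the weight of its cut edges. We seek a coloring of least cost. Precoloring $s_i$ with color $i$ gives $k$-Terminal Cut. Constants hidden in $O(\cdot)$ may depend on $H$, $k$ and $q$.

### 2.1. Layouts

A graph is *almost embedded* if it is the union of a graph $G_0$ embedded in a surface and pairwise disjoint graphs called *vortices*, arranged as follows. Each vortex meets $G_0$ in its *rim* vertices. These lie in order on the boundary of a disk that otherwise avoids $G_0$, and the disks of different vortices are disjoint. The vortex has a path decomposition with one bag $B_u\ni u$ for each rim vertex $u$, in the same order. The remaining vertices of $G_0$ are *plain*.

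We may assume that $H$ is nonplanar, since otherwise we can add a disjoint $K_5$ to it. The following is a special case of Theorem 12 of Dvořák and Thomas [7] and the algorithmic remark that follows it.

**Theorem A.** Every $H$-minor-free graph can be expressed, in polynomial time, as a clique-sum of *pieces* of the following kind. A piece has a set $A$ of $O(1)$ vertices whose deletion leaves an almost embedded graph in which the Euler genus, the number of vortices and the bag sizes are $O(1)$. Every triangle of $G_0$ bounds a face that is an open disk. At most two vertices of $A$, called *major*, have plain neighbors.

We convert each piece to a more convenient form. A *layout* of a precolored graph $G$ consists of the following data.

**(L1)** Two vertices $z_1,z_2$, the *apices*, precolored 1 and 2. Put $G^-=G-\{z_1,z_2\}$.

**(L2)** A multigraph $\Gamma$ of polynomial size, embedded in a surface of Euler genus $O(1)$. Its nodes are a *hub* $o$, some *cells*, and some *sites*. Each site represents a vertex of $G^-$. Every edge joins a site to a cell or to the hub. A cell $c$ has one, two or three edges. They lead to sites representing distinct vertices, and these vertices form the set $\partial c$.

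**(L3)** A numbering $1,\dots,m$ of the edges at the hub in rotation order, where $m\ge1$. These edges are the *spokes*, and their numbers are the *steps*. Step $j$ has a set $\partial j$ of $O(1)$ vertices of $G^-$, which includes the vertex represented by the end of spoke $j$.

The *occurrences* of a vertex $v$ are the sites representing $v$ and the steps $j$ with $v\in\partial j$. Regard consecutive steps as adjacent, and each step as adjacent to the site of its spoke. We require the occurrences of each vertex to be connected.

**(L4)** An *interior* $I(\pi)$ for each *part* $\pi$, where a part is a cell or a step. The interiors partition the vertices of $G^-$ that have no occurrence. Every edge of $G^-$ is assigned to one part $\pi$, and has both ends in $\partial\pi\cup I(\pi)$.

A vertex of $G^-$ is *bound* if it lies in $\partial j\cup I(j)$ for some step $j$, and *free* otherwise. No free vertex is precolored.

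**(L5)** For each part $\pi$ and each coloring $\varphi$ of $\partial\pi$, an extension $\bar\varphi$ to $I(\pi)$ that minimizes the weight of the cut edges of $G$ incident with $I(\pi)$.

Three consequences will be used often. A free vertex has at most one site. A site has a spoke exactly when its vertex is bound. Every edge of $G^-$ with a free end is assigned to a cell.

**Lemma 2.1.** The coloring problem on $H$-minor-free graphs can be solved in polynomial time, given a subroutine for instances with a layout. Each call has at most $n+2$ vertices and total weight at most $W$.

**Proof.** Apply Theorem A and root the tree of pieces. Working upward, we compute for each piece, and for each coloring of the clique it shares with its parent, an optimal extension to the subgraph of $G$ induced by the piece and its descendants.

If $G_0$ has at most four vertices, the piece has bounded size and we try all its colorings. Otherwise $G_0$ contains no $K_4$, because four facial triangles on four vertices would make up the whole surface.

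Let $X$ consist of

- the set $A$ and one vertex of $G_0$;
- the clique shared with the parent;
- the precolored vertices of the piece; and
- the clique shared with each child whose subtree contains a precolored vertex outside the piece.

Then $|X|=O(1)$. Try every coloring of $X$, treating it as a precoloring. Rename the colors so that the major vertices have colors in $\{1,2\}$. Merge the major vertices of color $i$ into $z_i$, creating an isolated vertex if there are none. Turn each plain vertex of $X$ into a one-vertex vortex.

The vortex vertices induce a subgraph of the piece that has bounded degeneracy. Order them so that each has a set $N^+(u)$ of $O(1)$ later neighbors.

We obtain $\Gamma$ from $G_0$ as follows. Plain vertices become sites. Every nonempty clique of plain vertices receives a cell, which is a pendant node, a node subdividing an edge, or a node inside a triangular face. Subdivide each edge of $G_0$ between two rim vertices by a site representing its later end. Give each rim vertex that is isolated in $G_0$ a pendant site representing it.

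Now contract each vortex disk to a point, and identify these points to form the hub, concatenating their rotations. Each identification adds at most two to the Euler genus. The spokes arising from one rim vertex are consecutive, and the rim vertices of each vortex keep their order.

If spoke $j$ arises from the rim vertex $u$, let $\partial j$ consist of

- the vertices of $X$ that are not major;
- the bag $B_u$ and all sets $N^+(v)$ with $v\in B_u$;
- the vertex represented by the end of spoke $j$; and
- the plain vertices at the ends of the first and last spokes from $u$, and at the ends of the spokes from $u$ next to spoke $j$.

We check (L3). The occurrences of a plain vertex are connected through its site. A non-major vertex of $X$ occurs in all steps. For a vortex vertex $v$, the steps arising from rim vertices whose bags contain $v$ form an interval $J(v)$, and every site of $v$ has a spoke in this interval. If $v\in N^+(u)$, then $v$ also occurs throughout $J(u)$. When $uv$ is a vortex edge, the two intervals meet. Otherwise the site subdividing $uv$ connects them.

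Next let $Q$ be a clique of the piece. We show that its non-major vertices lie in the boundary $\partial\pi$ of some part. If $Q\subseteq X$, we use any step. Otherwise, if $Q$ avoids the vortices, it consists of plain and major vertices, and we use a cell.

In the remaining case, let $u$ be the first vortex vertex of $Q$. Every step in $J(u)$ contains all vortex vertices of $Q$. If $Q$ also has a plain vertex $v$, choose the step whose spoke arises from $uv$. Any other plain vertex $v'\in Q$ forms a facial triangle with $u$ and $v$. Hence $uv'$ is cyclically next to $uv$ at $u$, and $v'$ belongs to this step too.

We can thus assign each edge of the piece that belongs to $G^-$, and each child, to a part. The interior of a part consists of the vertices outside the piece that lie in the subtrees assigned to it. The tables of the children supply (L5). □

### 2.2. Isolating the Apices

From now on $G$ has a layout. We discard the edge $z_1z_2$ if it is present, since it is always cut. For $B\subseteq V(G^-)$, let $d(B)$ be the weight of the edges of $G^-$ leaving $B$, and let $a_i(B)$ be the weight between $B$ and $z_i$.

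**Lemma 2.2.** After polynomial-time preprocessing, we may assume that $\Gamma$ is connected and that
$$|a_1(B)-a_2(B)|<d(B)\quad\text{for every nonempty set $B$ of free vertices.}\tag{1}$$

**Proof.** Let $D$ be the cut function of $G$. By a maximum flow computation, find a largest set $F$ of free vertices that minimizes $D(F')$, where $F'=F\cup\{z_1\}$.

Consider any coloring, and let $U$ be its first color class. Its cost is $D(U)$ plus the weight of the cut edges with no end in $U$. By submodularity and the choice of $F$,
$$D(U\cup F')\le D(U)+D(F')-D(U\cap F')\le D(U).$$
So recoloring $F$ with color 1 never increases the cost.

Merge $F$ into $z_1$, deleting its sites from $\Gamma$ and its vertices from the interiors. To restore (L5) in a cell, give color 1 to its deleted boundary vertices, take the old extension, and recolor its vertices in $F$ with color 1. The result is still optimal. This follows by applying the preceding paragraph to a coloring that already has color 1 on all of $F$ outside this interior.

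Since $F$ was largest, every nonempty free set $B$ now satisfies
$$0<D(B\cup\{z_1\})-D(\{z_1\})=d(B)+a_2(B)-a_1(B).$$
Repeat the operation for $z_2$. This leaves the displayed cut values unchanged, so (1) holds.

Finally, consider a component of $\Gamma$ without the hub. Its sites and the interiors of its cells give a free set $B$ with $d(B)=0$. By (1), $B$ is empty, so the component can be discarded. □

Keeping the rotations and replacing the faces by disks, we may also assume that the embedding is cellular. Colors $3,\dots,q$, and the vertices that have them, will be called *ordinary*.

**Lemma 2.3.** Every optimal coloring has the following properties.

(a) Let $B$ be a nonempty set of free ordinary vertices, and let $b$ be the weight of the uncut edges leaving $B$. Then $b>0$, and the cut edges with an end in $B$ weigh at most $qb$.

(b) Every ordinary vertex is joined to a bound vertex by a monochromatic path in $G^-$.

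(c) Every vertex of $G^-$ with color 1 or 2 is joined by a monochromatic path in $G^-$ to a vertex that is bound or has an ordinary neighbor.

(d) If $c$ is a cell and all of $\partial c$ has color $i\in\{1,2\}$, then so does all of $I(c)$.

**Proof.** For (a), first let $B$ be monochromatic. Recoloring $B$ with another color cannot improve the solution, so the weight from $B$ to each other color class is at most $b$. Also $d(B)>0$ by (1), which forces $b>0$. For general $B$, sum over its colors. Part (b) follows by applying (a) to a monochromatic component.

If (c) fails, there is a free component $B$ of color $i\in\{1,2\}$ whose neighbors in $G^-$ all have color $3-i$. Giving $B$ that color changes the cost by $a_i(B)-a_{3-i}(B)-d(B)$, which is negative.

In the situation of (d), part (b) excludes ordinary vertices from $I(c)$. Part (c) then excludes color $3-i$. □

## 3. Paths with Short Descriptions

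Let $T$ be a spanning tree of a weighted graph. The *load* of an edge $e$ is the total weight of the edges whose ends are joined in $T$ by a path through $e$. It is zero if $e\notin T$. We use Räcke's theorem [16] in the spanning-tree form given by Andersen and Feige [1, Sections 4.5 and 5].

**Theorem B.** For a connected weighted graph on at most $n$ vertices, one can compute in polynomial time a probability distribution on polynomially many spanning trees under which every edge $e$ has expected load at most $\rho\,w(e)$. Here $\rho=\log n\,(\log\log n)^{O(1)}$.

Apply this to each component of a weighted graph $J$. A *link* is a single edge of $J$ or a path in one of the resulting trees. There are polynomially many links.

**Lemma 3.1.** Let $J$ have positive integer weights with sum at most $W$, and let $C\subseteq E(J)$ and $Y\subseteq V(J)$. Suppose that, for every nonempty $B\subseteq Y$, the edges of $J-C$ leaving $B$ have positive weight $b$, and the edges of $C$ with an end in $B$ weigh at most $qb$.

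Then $J-C$ contains a rooted forest whose non-root vertices are exactly $Y$, and in which every path to a root is a concatenation of $O(q\rho\log W)$ links.

**Proof.** We may assume that $J$ is connected. We grow the forest from $V(J)\setminus Y$. Let $U\subseteq Y$ be the set of vertices not yet attached.

At the start of a *phase*, let $C'$ be the set of edges of $C$ with an end in $U$, and let $\beta=w(C')$. Choose a tree $T$ from Theorem B in which the edges of $C'$ have total load at most $\rho\beta$. Call an edge *bad* if the path of $T$ between its ends meets $C'$. The bad edges weigh at most $\rho\beta$.

A phase consists of *rounds*, each with two operations.

(i) Attach all vertices of $U$ that can reach $V(J)\setminus U$ in $T-C$, using edges of $T-C$.

(ii) Simultaneously attach, each by a single edge, all remaining vertices of $U$ that have an edge of $J-C$ to $V(J)\setminus U$.

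A round contributes at most two links to any root path.

After (i), every edge $uv$ with $u\in U$ and $v\notin U$ is bad. Suppose not, and follow $T$ from $u$ toward $v$ until it first leaves $U$. Each edge traversed has an end in $U$ and is not in $C'$, so it is not in $C$. Then (i) would have attached $u$.

Suppose that, after (i), the edges of $C$ with an end in $U$ still weigh more than $\beta/2$. By hypothesis, the edges of $J-C$ leaving $U$ weigh more than $\beta/(2q)$. They are all bad, and after (ii) none of them has an end in $U$. So no bad edge is counted in two rounds, and there are at most $2q\rho$ such rounds.

We end the phase when the weight of the edges of $C$ with an end in $U$ has fallen to $\beta/2$ or less. After $O(\log W)$ phases we have $\beta=0$. There are then no bad edges, so after one more operation (i) no edge leaves $U$. By hypothesis, $U$ is empty. □

We now transfer this forest to $\Gamma$. The *base color* of a coloring of $\partial c$ is its most frequent color, with ties going to the smallest. A coloring of $G$ induces colors on the nodes of $\Gamma$. A site takes the color of its vertex, a cell takes its base color, and the hub takes color 3.

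Consider a path in $G^-$ that joins two non-interior vertices and uses only edges assigned to cells. Its portion between consecutive non-interior vertices $v,v'$ lies in a single cell $c$. Replacing each such portion by $v,c,v'$ gives a walk in $\Gamma$, the *projection* of the path. Since $|\partial c|\le3$, a monochromatic path has a monochromatic projection.

**Lemma 3.2.** In time $n^{O(\rho\log W)}$ one can compute a prefix-closed family $\mathcal P$ of simple paths in $\Gamma$, all starting at $o$, with the following property. For every optimal coloring, the ordinary nodes of $\Gamma$ are the nodes of a tree $S$, rooted at $o$, whose root paths belong to $\mathcal P$. Every edge of $S$ other than a spoke has ends of equal color.

**Proof.** Apply Lemma 3.1 to $G^-$, with $Y$ the set of free ordinary vertices and $C$ the set of cut edges. Its hypothesis follows from Lemma 2.3(a). The paths of the resulting forest are monochromatic and end at bound vertices.

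Join each ordinary site of a bound vertex to the hub by its first spoke. The parent of an ordinary site of a free vertex is the cell containing the first edge of its forest path. We say that the site *uses* this cell.

If a site uses $c$, let the parent of $c$ be the first site on its projected path that does not use $c$. This site is adjacent to $c$. The choice is well defined. Not all neighbors of $c$ can use it, since the forest is acyclic, and if two do, then both lead to the third. Finally, attach each unused ordinary cell to a neighbor of its own color.

Following parents advances along the forest, so we obtain a tree $S$. The path from a free site to the hub is the projection of its forest path, with each detour $c,v,c$ shortened to $c$, followed by a first spoke. It is therefore determined by a sequence of $O(\rho\log W)$ links.

Enumerate all such sequences and retain those that give simple paths, read from the hub. Add all their prefixes, the trivial path, and all simple one-edge extensions of these. The result is $\mathcal P$. □

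## 4. The Algorithm

We shall assemble a solution from small *tiles*. The dynamic program will not remember which regions it has already colored, so the regions it produces may overlap or be counted negatively. We first identify a condition under which this does no harm.

### 4.1. Relaxed Colorings

Let $\mathbf e_1,\dots,\mathbf e_q$ be the unit vectors of $\mathbb Z^q$. A *relaxed coloring* is a map $x:V(G^-)\to\mathbb Z^q$ that gives each bound vertex a unit vector, in agreement with the precoloring, and satisfies
$$x_1(v)+x_2(v)\le1\quad\text{for every }v.\tag{2}$$
Its cost is
$$R(x)=\sum_{uv\in E(G^-)}w(uv)\,\|x(u)-x(v)\|_\infty+\sum_v\sum_{i=1}^2a_i(v)\bigl(1-x_i(v)\bigr).\tag{3}$$
If all the vectors are unit vectors, this is the usual cost.

**Lemma 4.1.** From a relaxed coloring $x$ one can compute a coloring of cost at most $R(x)$.

**Proof.** For $i=1,2$, give $v$ color $i$ if $x_i(v)\ge1$. By (2), these two rules do not conflict. Give any other vertex color $j$ if $x(v)=\mathbf e_j$, and color 3 otherwise. Call the result $\lambda$, and put $h_i(v)=\max\{x_i(v)-1,0\}$.

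For every edge $uv$ we claim that
$$[\lambda(u)\ne\lambda(v)]+\sum_{i=1}^2|h_i(u)-h_i(v)|\le\|x(u)-x(v)\|_\infty.\tag{4}$$
There are four cases, up to symmetry.

- If both ends are ordinary, the sum vanishes, and different colors imply different vectors.
- If both have color $i\le2$, the left side is $|x_i(u)-x_i(v)|$.
- If $u$ has color $i\le2$ and $v$ is ordinary, the left side is $x_i(u)\le x_i(u)-x_i(v)$.
- If $u$ has color 1 and $v$ has color 2, the left side is $x_1(u)+x_2(v)-1$. By (2), this is at most $x_1(u)-x_1(v)$.

Next, the weight of the cut edges from $v$ to the apices is at most
$$\sum_{i=1}^2a_i(v)\bigl(1-x_i(v)\bigr)+\sum_{i=1}^2h_i(v)\bigl(a_i(v)-a_{3-i}(v)\bigr).\tag{5}$$
For ordinary $v$, this holds because $x_1(v),x_2(v)\le0$. If $v$ has color 1, then (5) equals $a_2(v)(2-x_1(v)-x_2(v))$, which is at least $a_2(v)$. Color 2 is symmetric.

For $t\ge1$, the set $\{v:h_i(v)\ge t\}$ consists of free vertices. Summing (1) over these sets gives
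$$\sum_vh_i(v)\bigl(a_i(v)-a_{3-i}(v)\bigr)\le\sum_{uv}w(uv)\,|h_i(u)-h_i(v)|.$$
Together with (4) and (5), this proves the lemma. □

### 4.2. Tiles

There are two kinds of tiles. The first kind describes changes of color. The second enforces (2).

*Color tiles.* Direct every edge of $\Gamma$ toward its site. A color tile is a pair $(\pi,\varphi)$, where $\pi$ is a part and $\varphi$ is a coloring of $\partial\pi$. Its *base* $b(\pi,\varphi)$ is the base color of $\varphi$ if $\pi$ is a cell, and 3 if $\pi$ is a step. A cell *owns* its incident edges, and a step owns its spoke. On each edge owned by $\pi$, the tile places the vector $\mathbf e_{\varphi(v)}-\mathbf e_{b(\pi,\varphi)}$, where $v$ is the vertex represented by the site of the edge.

*Tour tiles.* These describe a walk around a tree of paths from $\mathcal P$. For a nontrivial path $P\in\mathcal P$, carry the sense of rotation at the hub along $P$ to its last node. List the other edges at this node as $e_1,\dots,e_{r(P)}$, in rotation order after the last edge of $P$. For the trivial path, list the $m$ spokes.

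The *states* are the pairs $(P,i)$ with $0\le i\le r(P)$. For $1\le i\le r(P)$, the following arcs between states are tour tiles:

- the arc $(P,i-1)\to(P,i)$, which *skips* $e_i$ at the last node of $P$;
- if $Pe_i\in\mathcal P$, the arcs $(P,i-1)\to(Pe_i,0)$ and $(Pe_i,r(Pe_i))\to(P,i)$.

All arcs go forward in the depth-first order of $\mathcal P$, so they form an acyclic digraph. Its source and sink are the first and last states of the trivial path. A path from source to sink is a *tour*. A tour *visits* a prefix-closed subfamily of $\mathcal P$, and passes once through every state of each visited path. Every nonempty prefix-closed subfamily has a tour.

If $P$ ends at a cell $c$, we call the state $(P,\min\{1,r(P)\})$, and the arcs entering it, *marked* for $c$.

*Equations.* The face boundaries of a cellular embedding with $f$ faces have rank at least $f-1$ over the rationals. By Euler's formula, we can therefore choose $O(1)$ *extra cycles* that, together with the face boundaries, span the rational cycle space of $\Gamma$.

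Given a multiset of tiles, let $\xi(e)$ be the sum of the vectors placed on $e$. Let $\operatorname{skip}(p,e)$ be the number of tiles that skip $e$ at the node $p$. For a vector $x$, write $y(x)=x_3+\dots+x_q$. The multiset is *feasible* if it satisfies the following equations.

**(E1)** For each face, the signed sum of $\xi$ along its boundary is zero.

**(E2)** For each $j<m$ and each coloring of $\partial j\cap\partial(j+1)$, equally many tiles of step $j$ and of step $j+1$ agree with that coloring.

**(E3)** At each state other than the source and the sink, equally many arcs enter and leave.

**(E4)** For each edge $e$, directed from $p$ to $p'$, we have $y(\xi(e))=\operatorname{skip}(p',e)-\operatorname{skip}(p,e)$.

**(E5)** For each cell $c$, the number of its color tiles with ordinary base equals the number of arcs marked for $c$.

**(E6)** The signed sum of $\xi$ along each extra cycle is zero. There is exactly one tile of step 1, and exactly one arc leaving the source.

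*Prices.* Fix a spanning tree of $\Gamma$. For a node $p$, let $x(p)$ be $\mathbf e_3$ plus the signed sum of $\xi$ along the tree path from $o$ to $p$. For a step $j$, put $x(j)=\mathbf e_3$. For a vertex $v\in\partial\pi\cup I(\pi)$, put
$$x(v)=x(\pi)+\sum_{(\pi,\varphi)}\bigl(\mathbf e_{\bar\varphi(v)}-\mathbf e_{b(\pi,\varphi)}\bigr),\tag{6}$$
where the sum runs over the tiles of $\pi$ in the multiset. If $v$ belongs to several parts, use one that is fixed in advance.

The *price* of the multiset is the sum of two terms. The first is the total, over its color tiles $(\pi,\varphi)$, of the weight of the edges assigned to $\pi$ that $\bar\varphi$ cuts. The second is the apex term $\sum_v\sum_i a_i(v)(1-x_i(v))$ of (3). Since $x$ is an affine function of the multiplicities, the price is a constant plus a sum of easily computed prices of individual tiles. These may be negative.

**Lemma 4.2.** For a feasible multiset, $x$ is a relaxed coloring, and $R(x)$ is at most the price.

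**Proof.** By (E1) and (E6), $\xi$ sums to zero around every cycle. Hence $\xi(e)=x(p')-x(p)$ for each edge $e$ from $p$ to $p'$.

By (E2) and (E6), every step has exactly one tile, and consecutive tiles agree on their common vertices. For a step, (6) thus reads $x(v)=\mathbf e_{\bar\varphi(v)}$. For any part, (6) agrees with the value of $x$ at the site of each edge that the part owns. Since the occurrences of a vertex are connected, (6) holds for *every* part containing $v$.

It follows that bound vertices receive unit vectors that respect the precoloring. Moreover, we can subtract (6) at the two ends of an edge of $G^-$, in the part to which the edge is assigned. The triangle inequality then shows that $R(x)$ is at most the price.

It remains to prove (2). The coordinates of each $x(v)$ sum to 1, so we must show that $y(x(v))\ge0$.

By (E3) and (E6), the tour tiles form an integral unit flow in an acyclic digraph, and hence a single tour. Let $\mu(p)$ be the number of visited paths that end at $p$. Let $\tau(e)$ be the number of visited paths whose last edge is $e$, traversed in either direction.

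Suppose that $e$ is incident with $p$, and that a visited path $P$ ends at $p$. Exactly one of three things happens: $e$ is the last edge of $P$, or $Pe$ is visited, or $e$ is skipped from $P$. Therefore
$$\mu(p)=\tau(e)+\operatorname{skip}(p,e).\tag{7}$$
By (7) and (E4), the quantity $y(x(p))-\mu(p)$ is the same at the two ends of every edge. It is zero at the hub, and $\Gamma$ is connected. So $y(x(p))=\mu(p)$ for every node $p$.

For a cell $c$, equation (E5) now says that exactly $y(x(c))$ of its tiles have ordinary base. If $v\in\partial c\cup I(c)$, it follows from (6) that $y(x(v))$ is the number of tiles $(c,\varphi)$ for which $\bar\varphi(v)$ is ordinary. This number is nonnegative. Every free vertex belongs to some cell, so (2) holds. □

Now fix an optimal coloring $\lambda$ that uses the extensions of (L5) in all interiors, and let $S$ be its tree from Lemma 3.2. Let $\mathcal M^*$ consist of

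- the tour that visits the root paths of $S$; and
- the tile $(\pi,\lambda|_{\partial\pi})$ for every part $\pi$, except for the cells whose boundary is entirely of color 1 or entirely of color 2.

The omitted tiles would place only zero vectors. So $x(p)$ is the unit vector of the color of $p$ for every node $p$, and $\mu$ is the indicator function of the ordinary nodes. The equations follow at once, with (E4) following from (7).

By (6), and by Lemma 2.3(d) for the omitted cells, $x(v)=\mathbf e_{\lambda(v)}$ for every vertex $v$. No cut edge is assigned to an omitted cell. Thus $\mathcal M^*$ is feasible, and its price is the optimal cost. It has $O(|E(\Gamma)|)$ tiles.

### 4.3. Assembling the Tiles

Group the equations (E1)–(E5) into *blocks*, with one block for each face, step $j<m$, state, edge and cell, respectively. A block has $O(1)$ scalar equations. A tile *touches* a block if it has a nonzero coefficient there. Each tile touches $O(1)$ blocks.

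**Lemma 4.3.** Let $K$ be the bipartite graph that joins the tiles of $\mathcal M^*$ to the blocks they touch. Then $K$ has treewidth $O(1)$.

**Proof.** Call an edge of $\Gamma$ *quiet* if it is not a spoke and either belongs to $S$ or has both ends of the same color in $\{1,2\}$. Call all other edges *loud*. A quiet edge receives only zero vectors and is never skipped.

*Claim 1. Every node can be reached from $o$ by a walk with at most four loud edges.*

For an ordinary node, use $S$. For the site of a bound vertex, use a spoke. Each of these walks has at most one loud edge.

For any other site, take a shortest path as in Lemma 2.3(c). Its edges are assigned to cells, and its projection, up to its last non-interior vertex, is quiet. If the path ends at a bound vertex, we finish with a spoke.

Otherwise its last vertex is free and has an edge to an ordinary vertex. This edge is assigned to a cell $c$, and the last non-interior vertex of the path lies in $\partial c$. By Lemma 2.3(b), $\partial c$ also contains an ordinary vertex. So two further edges take us to an ordinary site.

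Every site is thus reached with at most three loud edges, and every cell with at most four. This proves Claim 1.

A *corner* is an angle between consecutive edges at a node of $\Gamma$. Form a graph whose vertices are the nodes, edges, corners and faces of $\Gamma$. Join each edge to its ends. Join each corner to its edges, to its face, and to the two corners next to it along that face. This graph embeds in the same surface as $\Gamma$, because inside each face the corners form a ring around the vertex for the face.

Contract each quiet edge together with its two ends. By Claim 1, the result has radius at most 11. The treewidth of a connected graph is bounded in terms of its radius and Euler genus [8]. Hence the subgraph $M$ on the loud edges, corners and faces has treewidth $O(1)$.

*Claim 2. The vertices of $K$ can be assigned nonempty connected subsets of $M$ so that adjacent vertices receive sets that meet or are adjacent, and each vertex of $M$ lies in $O(1)$ sets.*

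A state $(P,i)$ on the tour determines a corner at the last node of $P$. This is the corner following $e_i$, or the one preceding $e_1$ if $i=0$, or the only corner if $r(P)=0$. Since $S$ is a tree in $\Gamma$, each corner is determined by at most two states on the tour. Assign sets as follows.

- A face block receives its face, an edge block its edge, and a state block its corner. An edge block that is touched belongs to a loud edge.
- A tour tile receives the corners of its two states. If it skips an edge, it also receives that edge, which connects the two corners. Otherwise the two corners are consecutive along a face.
- The tile of step $j$ receives spoke $j$ and the corners beside it. The block of step $j$ receives the corner between spokes $j$ and $j+1$.
- The tile and the block of a cell $c$ both receive the loud edges at $c$ and the corners beside them. If $c$ is ordinary, they also receive the corner of its marked state.

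The last set is nonempty, because a cell that has a tile and is not ordinary has a loud edge. It is connected because $c$ has degree at most three. Any two edges at $c$ share a corner, and the marked corner lies beside every edge at $c$ except possibly the quiet edge to its parent.

A color tile can touch a face block only if its part owns a loud edge on that face, and then its set contains a corner of the face. For every other edge of $K$, the two sets meet. Each face lies in one set, and each edge or corner in $O(1)$ sets. This proves Claim 2.

Take a tree decomposition of $M$ of width $O(1)$. Replace each bag by the vertices of $K$ whose sets meet it. By Claim 2, the result is a tree decomposition of $K$ of width $O(1)$. □

Write the equations as $\sum_t n_t\,\sigma_t=\sigma^*$, where $n_t$ is the multiplicity of tile $t$. The right side $\sigma^*$ vanishes on every block, and (E6) contributes only $O(1)$ further coordinates. We call $\sum_t n_t\sigma_t$ the *signature* of a multiset.

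Let $N=O(|E(\Gamma)|)$ be an upper bound on $|\mathcal M^*|$. Fix a sufficiently large constant $\kappa$. A signature is *small* if it is nonzero on at most $\kappa$ blocks and its entries have absolute value at most $\kappa N$. There are $(n|\mathcal P|)^{O(1)}$ small signatures.

**Procedure Two-Apex**

1. Preprocess the instance as in Lemma 2.2.
2. Construct $\mathcal P$, the tiles and their prices.
3. For each small signature $\sigma$, let $L[1,\sigma]$ be a cheapest tile with that signature, if there is one.
4. For $t=2,\dots,N$ and each small signature $\sigma$, let $L[t,\sigma]$ be a cheapest multiset sum $L[t',\sigma']+L[t'',\sigma'']$ of earlier entries with $t'+t''=t$ and $\sigma'+\sigma''=\sigma$, if there is one.
5. Take a cheapest of the multisets $L[t,\sigma^*]$, and convert it to a coloring by Lemmas 4.2 and 4.1.

**Proof of Theorem 1.** By Lemma 2.1, it suffices to show that the procedure returns an optimal coloring within the stated time. Its running time is polynomial in $n$, $|\mathcal P|$ and $\log W$, and is therefore $n^{O(\rho\log W)}$.

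By Lemma 4.3, $K$ has a rooted binary tree decomposition of bounded width. We may assume that each tile of $\mathcal M^*$ has a leaf of its own whose bag contains it. For a node $\nu$ of the decomposition, let $\mathcal M_\nu$ be the set of tiles whose leaves lie below $\nu$.

Suppose that the signature of $\mathcal M_\nu$ is nonzero on some block. The signature of $\mathcal M^*$ vanishes there, so the block is touched by a tile in $\mathcal M_\nu$ and by a tile outside it. The bag at $\nu$ must contain the block or one of these two tiles. Only $O(1)$ blocks can have this property. The coefficients of a tile are bounded, so the signature of $\mathcal M_\nu$ is small.

By induction up the tree, each nonempty $\mathcal M_\nu$ is matched by a table entry with the same size and signature and no greater price. Step 5 therefore finds a feasible multiset whose price is at most the optimal cost. By Lemmas 4.2 and 4.1, the coloring it returns is optimal. □

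## 5. NP-Hardness with Two and Three Apices

It suffices to prove Theorem 2 for $k=3$, because further terminals can be added as isolated vertices. We reduce from Maximum Independent Set in a connected plane graph $Q$, which is NP-hard [10]. Terminal $s_i$ has color $i$. A vertex of *type* $(i,j)$ is in *state* 0 if it has color $i$, and in state 1 if it has color $j$. The vertices of $Q$ have type $(1,2)$.

A *wire* is the following unrolled form of the six-cycle in the gadget of [6]. It is a path $p_0p_1p_2p_3p_4$ with edges of weight 2, whose vertices have types
$$(1,2),\quad(1,3),\quad(2,3),\quad(2,1),\quad(3,1).$$
It has a *supply* vertex $t$, which stands in for $s_3$. A vertex of type $(i,j)$ is joined to $s_i$ and $s_j$ by edges of weight 5, with $t$ in place of $s_3$. There are also edges $p_0s_2$ and $p_4t$ of weight 1.

A *relay* on the wire consists of a vertex $t'$ joined to $p_1,p_2,p_4$ by edges of weights $2,2,3$, together with an additional edge $p_0s_1$ of weight 1.

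**Lemma 5.1.** Suppose that $t$ has color 3. Then the wire has exactly two cheapest colorings, one with every $p_i$ in state 0 and one with every $p_i$ in state 1. In both, the edges of a relay cost 4 if $t'$ has color 3, and at least 5 otherwise.

**Proof.** If some $p_i$ has a color outside its type, moving it to a color of its type saves 5 and costs at most 4. So in a cheapest coloring every $p_i$ has a state, and the edges of weight 5 contribute a constant.

The first and third edges of the path are uncut exactly when both their ends are in state 0. The second and fourth are uncut exactly when both their ends are in state 1. The edge $p_0s_2$ is uncut when $p_0$ is in state 1, and $p_4t$ when $p_4$ is in state 0.

Among these six edges, each uniform assignment leaves weight 5 uncut. No two consecutive path edges can both be uncut, so reaching weight 5 requires two nonconsecutive path edges and an edge of weight 1. The first and fourth edges together exclude both edges of weight 1. The other two choices force the uniform assignments.

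In state 0, the neighbors of $t'$ have colors $1,2,3$, and the relay costs $5,5,4$ when $t'$ has color $1,2,3$ respectively. In state 1, they have colors $3,3,1$, and the edge $p_0s_1$ is cut. The costs are then $5,8,4$. □

**Proof of Theorem 2.** We begin with (b). Order the faces of $Q$ as $f_0,f_1,\dots$ so that each $f_i$ with $i>0$ shares an edge $e_i$ with an earlier face. Put a vertex $t_i$ in $f_i$, with $t_0=s_3$.

Orient the edges of $Q$ arbitrarily. Replace each edge $uv$ by a wire with $p_0=u$, followed by an edge $p_4v$. The supply of this wire is the vertex in the earliest face incident with $uv$. For $i>0$, make $t_i$ the vertex of a relay on the wire of $e_i$. After $s_1$ and $s_2$ are deleted, the graph is planar.

We divide the edges into groups, in the following order.

1. The first group joins each vertex of $Q$ to $s_1$ and to $s_2$ with weight 1.
2. For $i=0,1,\dots$ in turn, there is a group for the relay of $t_i$ (if $i>0$), followed by a group for the wires supplied by $t_i$.
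3. The last group has edges $p_4v$ and $us_1$ of weight 2 for each edge $uv$ of $Q$, and an edge $vs_2$ of weight 1 for each vertex $v$ of $Q$.

Multiply the weights in successive groups by decreasing powers of an integer larger than the total unscaled weight. Then merge parallel edges by adding their weights. The weights have polynomially many bits, and an optimal coloring minimizes the costs of the groups lexicographically.

The first group forces each vertex $v$ of $Q$ to have a state $\chi_v\in\{0,1\}$. By Lemma 5.1 and induction, the middle groups force every $t_i$ to have color 3 and every wire to copy the state of its first vertex. They allow every choice of the states $\chi_v$, at the same known cost.

For an edge $uv$ of $Q$, the edge $p_4v$ costs $2-2\chi_u(1-\chi_v)$, and the edge $us_1$ costs $2\chi_u$. So the last group costs
$$2|E(Q)|+|V(Q)|+2\sum_{uv\in E(Q)}\chi_u\chi_v-\sum_v\chi_v.$$
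If both ends of an edge are in state 1, moving one of them to state 0 lowers this expression. Its minimum is therefore $2|E(Q)|+|V(Q)|$ minus the independence number of $Q$. This proves (b).

For (a), let $s_3$ supply every wire, and omit the relays. All the wires can now be placed in one group. There are then only three groups, so the weights are polynomially bounded. Replace each edge of weight $w$ by $w$ internally disjoint paths of two unit-weight edges. Deleting the three terminals leaves a planar graph. □

Theorem 3 follows from Theorems 1 and 2(a), since $K_t$ is 3-apex exactly when $t\le7$.

## 6. Related Results and Open Problems

We proved Theorem 1 for any bounded number of precolored vertices, so it applies to the two variants discussed at the end of [6].

In *Multipair Cut*, also called Multicut, a fixed number $r$ of specified pairs must be separated. We try all assignments of $\max\{2r,3\}$ colors to their members in which each pair receives two different colors. This gives the running time of Theorem 1. Three pairs can express 3-Terminal Cut, so Theorem 3 also holds for Multipair Cut for every fixed $r\ge3$.

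In *Colored Multiterminal Cut*, any number of vertices may be precolored, and three colors suffice for NP-hardness in planar graphs. Suppose that only two of the colors are used on an unbounded number of precolored vertices, and that the other precolored vertices are bounded in number. Merging each of the two large classes turns a planar instance into a 2-apex graph, which has no $K_7$ minor. This case can thus be solved in time $n^{O(\rho\log W)}$.

Theorem 1 also gives very accurate approximations for arbitrary weights. Let $0<\varepsilon\le1$, and let $A$ be the weight of the cut found by the factor-2 algorithm of [6]. We may assume $A>0$. Put $\delta=\varepsilon A/(2|E(G)|)$, and replace $w(e)$ by $\lceil\min\{w(e),3A\}/\delta\rceil$. An optimal cut for the new weights has new weight at most $(\mathrm{OPT}+\varepsilon A/2)/\delta$. It therefore uses no truncated edge, and its true weight is at most $(1+\varepsilon)\mathrm{OPT}$. So, for fixed $k$ and on the classes of Theorem 1, a $(1+\varepsilon)$-approximation can be found in time $n^{O(\rho\log(n/\varepsilon))}$.

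The main question left open is whether unit-weight $k$-Terminal Cut is polynomial on these classes. We do not know the answer even for three terminals in a 2-apex graph. The only superpolynomial quantity in our algorithm is the size of the family $\mathcal P$. A version of Lemma 3.2 that runs in time polynomial in $n$ and $W$ would turn Theorem 3 into a dichotomy between P and NP-hardness. It would also be interesting to find the corresponding boundaries for vertex cuts and for directed graphs.
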